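# Mutual Influence Regression with an Unrestricted Number of Similarity Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual influence regression model expresses the interactions among $n$ actors over $T$ periods through $d$ similarity matrices. Fan, Lan, Zou and Tsai proved asymptotic normality of its quasi-maximum likelihood estimator when $d=o(N^{1/4})$, where $N=nT$, and the number of nonzero coefficients is finite. We show that their conclusion holds for a corrected estimator with no growth condition on $d$, which may far exceed $N$. The effective number $s$ of nonzero coefficients may grow almost as fast as $N^{1/4}$. For designs that we call regular, $s\log N=o(\sqrt N)$ suffices, and a second estimator gives confidence intervals for every linear combination of the parameters. No minimum signal strength, sparse inverse information or sample splitting is needed. A lower bound over all estimators shows that the condition $s\log N=o(\sqrt N)$ cannot be weakened.

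**Key Words:** Debiasing; Minimax Lower Bound; Mutual Influence Matrix; Similarity Matrices; Spatial Autoregressive Model

## 1. Introduction

Firms, funds and individuals often respond to others who resemble them, and resemblance can be measured along many attributes. To learn which attributes matter, Fan et al. (2024) introduced the mutual influence regression (MIR) model
$$Y_t=B_tY_t+\epsilon_t,\qquad B_t=\lambda_1W_1^{(t)}+\cdots+\lambda_dW_d^{(t)},\qquad t=1,\dots,T.\tag{1.1}$$
Here $Y_t\in\mathbb R^n$ holds the responses, the $W_k^{(t)}$ are known similarity matrices, and the errors have variance $\sigma^2$. Let $\theta=(\lambda^\top,\sigma^2)^\top$ and $N=nT$. Their main theorem states that the quasi-maximum likelihood estimator (QMLE) $\hat\theta$ satisfies
$$\sqrt{N/d}\,D\,\mathcal I(\theta_0)(\hat\theta-\theta_0)\to_d N(0,G),\tag{1.2}$$
where $\mathcal I$ is the information matrix and $D$ has bounded norm and finitely many rows. It assumes that $d=o(N^{1/4})$ and that finitely many coefficients are nonzero. The first assumption is restrictive: in their mutual fund data, $N^{1/4}$ is about 7.

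Related results for higher-order spatial autoregressions also keep $d$ below a small power of the sample size (Gupta and Robinson, 2015, 2018). The Newton-step estimators of Gupta (2023) need at least $d^3=o(N)$. Lam and Souza (2020) and Higgins and Martellosio (2023) select weight matrices by penalization. Gao et al. (2024) allow very many similarity matrices, but in a model whose covariance is linear in the parameters, and they obtain normality under a minimum signal condition. Chernozhukov et al. (2021) debias an instrumental variable estimator for spatial panels by means of regularized matrix inverses. These results leave two questions open for model (1.1). (i) Is any growth condition on $d$ needed for (1.2)? (ii) How many similarity matrices can be relevant before $\sqrt N$ inference becomes impossible?

Our first contribution answers (i) in the negative. We apply a ridge-stabilized scoring step to an $\ell_1$-penalized QMLE and prove (1.2) for every $d$. The idea of correcting a Lasso estimator by one step is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The difficulty here is that the inverse information is dense and depends on the same data as the score, and the data cannot be split when $T=1$. We handle this by showing that the correction is a bounded holomorphic function of the parameter on a complex $\ell_1$-ball.

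Our second contribution answers (ii) for regular designs. We replace the information matrix by a secant matrix, which removes the Taylor remainder of the scoring step, and combine the resulting statistics by a min–max rule. Combining estimators designed for pairs of hypotheses is an established device for linear functionals (Cai and Low, 2004; Juditsky and Nemirovski, 2020). Our estimator is asymptotically normal when $s\log N=o(\sqrt N)$, and we construct row-normalized designs in which no estimator can do better. The lower bound adapts the sparse mixture argument of Ingster et al. (2010), Ren et al. (2015) and Cai and Guo (2017).

Section 2 removes the growth condition. Section 3 treats individual coefficients and optimality, and Section 4 concludes. The conditions and all proofs are in the Appendix. Numbered items of Fan et al. (2024) refer to their arXiv version of May 2022.

## 2. Model and Estimation

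### 2.1. Model and Notation

Stack the responses into $Y\in\mathbb R^N$, and let $W_k=\mathrm{diag}(W_k^{(1)},\dots,W_k^{(T)})$. These matrices are nonrandom and have zero diagonals. For $u$ of length $d$ or $d+1$, put $W(u)=\sum_{k\le d}u_kW_k$. With $\Delta=\Delta(\lambda)=I-W(\lambda)$, the model is $\Delta(\lambda_0)Y=\sigma_0e$, where $e$ is the standardized error vector. Let $\Sigma_\theta=\sigma^2\Delta^{-1}\Delta^{-\top}$ and $\Omega_\theta=\Sigma_\theta^{-1}$. Up to a constant, the quasi-loglikelihood is
$$\ell(\theta)=\tfrac12\log\det\Omega_\theta-\tfrac12Y^\top\Omega_\theta Y .$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|u\|_A^2=u^\top Au$. For an $N\times N$ matrix $M$, let $\tau(M)=N^{-1}\mathrm{tr}(M)$, $|M|_2=N^{-1/2}\|M\|_F$ and $\mathrm{sym}(M)=(M+M^\top)/2$. The subscript 0 means evaluation at $\theta_0$. Positive constants $c,C$ do not depend on $n,T,d$ or $\theta_0$, and $N$ is taken sufficiently large.

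For $u\in\mathbb R^{d+1}$, define
$$U_\theta[u]=\mathrm{sym}\{W(u)\Delta^{-1}\}+\frac{u_{d+1}}{2\sigma^2}I,\qquad P_\theta[u]=\sigma^{-2}\Delta^\top U_\theta[u]\Delta .$$
The derivatives of $\Omega_\theta$ and $\Sigma_\theta$ in direction $u$ are $-2P_\theta[u]$ and $\dot\Sigma_\theta[u]=2\Sigma_\theta P_\theta[u]\Sigma_\theta$. Hence the score $g=N^{-1}\partial\ell/\partial\theta$ and the information matrix satisfy
$$u^\top g(\theta)=\tau\{P_\theta[u](YY^\top-\Sigma_\theta)\},\qquad u^\top\mathcal I(\theta)w=\tau(P_\theta[u]\dot\Sigma_\theta[w])=2\tau(U_\theta[u]U_\theta[w]).\tag{2.1}$$
In particular, $u^\top g_0=N^{-1}(e^\top U_0[u]e-\mathrm{tr}\,U_0[u])$. With $\mu_4=Ee_1^4$ and $\mathcal J_0=N\,\mathrm{var}(g_0)$,
$$u^\top\mathcal J_0u=2|U_0[u]|_2^2+(\mu_4-3)N^{-1}\sum_iU_0[u]_{ii}^2 .\tag{2.2}$$
Thus $u^\top\mathcal J_0u\asymp u^\top\mathcal I_0u$ when $\mu_4>1$.

Let $L=\log N$ and $\delta=\sqrt{L/N}$. We use the capped sparsity measure of Zhang and Zhang (2014),
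$$s=1+\sum_{k=1}^d\min(1,|\lambda_{0k}|/\delta).$$
It is at most one plus the number of nonzero coefficients.

Define the Gram matrix $\Gamma$ and the stabilized information by
$$u^\top\Gamma u=|W(u)|_2^2+u_{d+1}^2,\qquad \mathcal K(\theta)=\mathcal I(\theta)+N^{-1/2}\Gamma .$$
We abbreviate $\|u\|_{\mathcal K}=\|u\|_{\mathcal K_0}$ and $\|\phi\|_*=\|\phi\|_{\mathcal K_0^{-1}}$. Two numbers describe the design:
$$\kappa(\theta)=\max\Big\{1,\sup_{u\neq0}\frac{\|u\|_\Gamma}{\|u\|_{\mathcal K(\theta)}}\Big\},\qquad \omega=\sup_{W(u)\ne0}\frac{\|W(u)\|}{\|W(u)\|_F}.$$
Every design satisfies $\kappa(\theta)\le N^{1/4}$ and $N^{-1/2}\le\omega\le1$. Put
$$\eta(\theta)=\kappa(\theta)\big[L^{1/2}+\min\{1,\kappa(\theta)\omega\}L^2\big],\qquad\kappa=\kappa(\theta_0),\qquad\eta=\eta(\theta_0).$$

We call a sequence of designs **regular** if $\kappa=O(1)$ and $\omega=O(L^{-3/2})$. In that case
$$\mathcal I_0\le\mathcal K_0\le\{1+O(N^{-1/2})\}\mathcal I_0.\tag{2.3}$$
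Under Conditions (C2)–(C3) of Appendix A, $\kappa$ is bounded if $\|\Gamma\|$ is bounded. It is also bounded if the $W_k$ are symmetric and $\Delta(\lambda_0)$ is positive definite, by the argument for (D.1). The requirement on $\omega$ excludes linear combinations of the $W_k$ with very small effective rank.

### 2.2. Parameter Estimation

Let $\Theta$ be the parameter space in Condition (C2). Throughout, $\gamma_1,\gamma_2,\gamma_3$ are fixed tuning constants, sufficiently large in terms of the constants in (C1)–(C3). Define
$$\bar\theta\in\arg\max_{\theta\in\Theta}\{N^{-1}\ell(\theta)-\gamma_1\delta\|\lambda\|_1\},\qquad \tilde\theta=\bar\theta+\mathcal K(\bar\theta)^{-1}g(\bar\theta).$$

**Theorem 1.** *Assume Conditions (C1)–(C4) in Appendix A, with $d$ arbitrary. Let $D$ have $d+1$ columns and a fixed number of rows, each of bounded $\ell_1$-norm, and let $D\mathcal J_0D^\top\to G$. Then, as $N\to\infty$,*
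$$\sqrt N\,D\,\mathcal I_0(\tilde\theta-\theta_0)\to_dN(0,G).$$
*Under (C4)(a), every nonrandom sequence of nonzero $\phi\in\mathbb R^{d+1}$ also satisfies*
$$\sqrt N\,\phi^\top(\tilde\theta-\theta_0)=\sqrt N\,\phi^\top\mathcal K_0^{-1}g_0+o_p(\|\phi\|_*).\tag{2.4}$$

Condition (C4) asks that either (a) $s=o(N^{1/4}L^{-5/2})$, or (b) the design is regular and $sL=o(\sqrt N)$. Part (a) holds whenever the number of nonzero coefficients is finite. If $\|D\|$ is bounded, the rows of $d^{-1/2}D$ have bounded $\ell_1$-norm. Theorem 1 therefore gives (1.2) for $\tilde\theta$, with the same limit and with the assumption $d=o(N^{1/4})$ deleted.

Since $\|\phi\|_*\le C\|\phi\|$, expansion (2.4) shows that each coefficient is estimated at rate $\sqrt N$. It also allows $\mathcal I_0$ to be replaced by any nonrandom matrix within $o(1)$ of it in spectral norm, such as the limiting information used by Fan et al. (2024).

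For the mutual influence matrix, Lemma 3 gives
$$\max_t\|B_t(\bar\lambda)-B_t(\lambda_0)\|=O_p(s\sqrt{L/N}).$$
The corresponding rate in their Theorem 2 is $d/\sqrt N$.

## 3. Individual Coefficients and Optimality

### 3.1. The Secant Estimator

Consider $\psi=\phi^\top\theta_0$ for a given $\phi\ne0$. When $s$ is near $\sqrt N/L$, the Taylor remainder of a scoring step is hard to control, because $U_0[\mathcal K_0^{-1}\phi]$ may have a large spectral norm. We avoid the remainder by defining, for $\theta,\theta'\in\Theta$,
$$u^\top\mathcal I(\theta,\theta')w=\int_0^1\tau\big(P_\theta[u]\,\dot\Sigma_{\theta+x(\theta'-\theta)}[w]\big)\,dx .$$
This matrix satisfies the exact identity
$$u^\top\mathcal I(\theta,\theta')(\theta'-\theta)=\tau\{P_\theta[u](\Sigma_{\theta'}-\Sigma_\theta)\}.\tag{3.1}$$
Set
$$\mathcal K(\theta,\theta')=\mathcal I(\theta,\theta')+N^{-1/2}\Gamma,\qquad F(\theta,\theta')=\theta+\mathcal K(\theta,\theta')^{-1}g(\theta).$$
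Apart from the small effect of the ridge term, $F(\theta,\theta')$ is unbiased whenever either argument is the true parameter. A min–max rule exploits this property. Let
$$\mathcal B=\Big\{\theta\in\Theta:\|\theta-\bar\theta\|_1\le\frac1{\gamma_2\kappa(\bar\theta)}\Big\},\qquad \nu=\gamma_3N^{-1/2}\eta(\bar\theta)\|\phi\|_{\mathcal K(\bar\theta)^{-1}},$$
and define
$$\hat\psi=\min_{\theta\in\mathcal B}\max_{\theta'\in\mathcal B}\big\{\phi^\top F(\theta,\theta')+\nu\|\theta-\bar\theta\|_1-\nu\|\theta'-\bar\theta\|_1\big\}.\tag{3.2}$$
If $\mathcal K(\theta,\theta')$ is singular somewhere on $\mathcal B^2$, set $\hat\psi=\phi^\top\tilde\theta$. The estimator does not require knowledge of $s$.

Let $v^2=\phi^\top\mathcal K_0^{-1}\mathcal J_0\mathcal K_0^{-1}\phi$. Its estimator $\hat v^2$ is the right side of (2.2), with $U_{\bar\theta}[\mathcal K(\bar\theta)^{-1}\phi]$ in place of $U_0[u]$ and $\hat\mu_4=N^{-1}\sum_i\{\Delta(\bar\lambda)Y\}_i^4/\bar\sigma^4$ in place of $\mu_4$.

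**Theorem 2.** *Assume Conditions (C1)–(C3), with $d$ arbitrary.*

*(i) There are constants $c_0,C$ such that, if $\kappa s\delta\le c_0$, then for each $\phi$, with probability at least $1-CN^{-3}$,*
$$\sqrt N\,|\hat\psi-\psi-\phi^\top\mathcal K_0^{-1}g_0|\le C\,\eta s\delta\,\|\phi\|_* .$$

*(ii) Under (C4)(b), for every sequence $\phi\neq0$,*
$$\sqrt N(\hat\psi-\psi)/\hat v\to_dN(0,1),\qquad \hat v^2\big/\phi^\top\mathcal I_0^{-1}\mathcal J_0\mathcal I_0^{-1}\phi\to_p1 .$$

*(iii) Under (C4)(a), the normal limit in (ii) holds for coordinate vectors $\phi$, provided that $\kappa\omega\to0$ or $d=o(N)$.*

The variance in (ii) is the sandwich formula that the QMLE has for fixed $d$. With normal errors it equals $\phi^\top\mathcal I_0^{-1}\phi$. The limits hold along every sequence of true parameters satisfying the conditions, so the resulting confidence intervals are uniformly valid.

### 3.2. A Matching Lower Bound

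For regular designs, Theorem 2(i) bounds the nonlinear part of the error of a coefficient by $CsL/N$. We now show that this order is unavoidable.

Let $\Theta=\{\|\lambda\|_1\le1/2\}\times[1/2,2]$, and let $\Theta(s_*)$ consist of its points with at most $s_*$ nonzero $\lambda_k$. Call $\hat\lambda_1$ *uniformly normal* on a parameter set if, for some numbers $0<v_\theta\le C$, the law of $\sqrt N(\hat\lambda_1-\lambda_1)/v_\theta$ under $\theta$ tends to $N(0,1)$ in Kolmogorov distance, uniformly over that set.

**Theorem 3.** *Fix $\alpha\in(0,1/2)$. Let the errors be normal, let $n$ be divisible by 4, and suppose that*
$$N^{1+\alpha}\le d\le nN^{1-\alpha},\qquad 3\le s_*\le\sqrt{N/L}.$$
*There are row-normalized adjacency matrices $W_k^{(t)}$, with column sums at most two, that satisfy (C2)–(C3), are regular uniformly on $\Theta$, and have the following properties.*

*(i) For some $c>0$, with the infimum taken over all estimators,*
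$$\liminf_{N\to\infty}\ \inf_{\hat\lambda_1}\ \sup_{\theta\in\Theta(s_*)}\Pr\nolimits_\theta\big(|\hat\lambda_1-\lambda_1|\ge c\,s_*L/N\big)\ge\tfrac12 .$$

*(ii) A uniformly normal estimator on $\Theta(s_*)$ exists if and only if $s_*L=o(\sqrt N)$.*

The threshold can also be expressed without exact zeros. For fixed $R>0$ and $\beta\ge0$, let
$$\Theta_\beta=\Big\{\theta\in\Theta:\sum_k|\lambda_k|\log^\beta(3+1/|\lambda_k|)\le R\Big\}.$$
The case $\beta=0$ is an $\ell_1$-ball, as in the parameter space of Fan et al. (2024).

**Corollary 1.** *If $\beta>1/2$, then $sL=o(\sqrt N)$ uniformly on $\Theta_\beta$, so Theorems 1 and 2(ii) apply to regular designs with any $d$. If $\beta\le1/2$, there are regular designs satisfying (C1)–(C3) in which no estimator of $\lambda_1$ is uniformly normal on $\Theta_\beta$.*

## 4. Conclusion

Asymptotically normal inference in the MIR model needs no growth condition on the number of similarity matrices. Over regular designs, the limit is set by the effective number of relevant matrices, at $s\asymp\sqrt N/\log N$.

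Our results concern corrected estimators, and we make no claim about the uncorrected QMLE for large $d$. Three further matters are not settled here. First, we do not know whether the exponent $1/4$ in (C4)(a) is optimal for irregular designs. Second, the lower bound assumes $d\ge N^{1+\alpha}$, and weaker sparsity conditions may suffice for smaller $d$. Third, $\bar\theta$ and $\hat\psi$ solve optimization problems that need not be convex, and we give no computational guarantee.

## Appendix

Appendix A contains the conditions and four lemmas. Appendices B–D prove Theorems 1–3 and Corollary 1.

### Appendix A: Technical Conditions and Useful Lemmas

**(C1)** The entries of $e$ are independent draws from a fixed distribution with mean 0, variance 1, $\mu_4>1$ and $\sup_{p\ge1}p^{-1}(E|e_1|^p)^{1/p}<\infty$.

**(C2)** $\theta_0\in\Theta=\Lambda\times[\sigma_-^2,\sigma_+^2]$, where $0<\sigma_-<\sigma_+$ are fixed and $\Lambda$ is a closed convex subset of $\{\|\lambda\|_1\le1\}$. Moreover, $\max_k\|W_k\|\le C_w$ and $\sup_{\lambda\in\Lambda}\|\Delta(\lambda)^{-1}\|\le C_w$.

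**(C3)** The smallest eigenvalue of $\mathcal I(\theta)$ is at least $c_{\min}>0$ for all $\theta\in\Theta$.

**(C4)** Either (a) $s=o(N^{1/4}L^{-5/2})$, or (b) the design is regular and $sL=o(\sqrt N)$.

Condition (C1) has the same tail bound as in Fan et al. (2024). They state a factorization of mixed moments, but their proof uses a limit theorem for independent errors, so we assume independence directly. Their positive definite score variance implies $\mu_4>1$.

The norm bounds in (C2) follow from their bounds on row and column sums. Condition (C3) is their eigenvalue condition, stated for the finite-sample information. They impose these conditions near $\theta_0$ and obtain a local maximizer. Taking $\Theta$ to be such a neighborhood gives the corresponding local form of our results.

By (C3), the map $u\mapsto P_0[u]$ into the symmetric block-diagonal matrices is injective. Thus identification itself forces $d+1\le Tn(n+1)/2\le N^2$. In both cases of (C4),
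$$\eta s\delta\to0.\tag{A.1}$$

The first lemma quotes two known results. Part (i) is Proposition 1.1 of Götze et al. (2021) for sub-exponential variables. Part (ii) is the central limit theorem of Bhansali et al. (2007).

**Lemma 1.** *Assume (C1), and let $A$ be a nonrandom real symmetric matrix.*

*(i) For $x>0$, $\Pr\{|e^\top Ae-\mathrm{tr}A|>C(\|A\|_F\sqrt x+\|A\|x^2)\}\le2\exp(-x)$.*

*(ii) If $\|A\|/\|A\|_F\to0$, then $(e^\top Ae-\mathrm{tr}A)/\{\mathrm{var}(e^\top Ae)\}^{1/2}\to_dN(0,1)$.*

Write $\Xi(M)=Y^\top MY-\mathrm{tr}(M\Sigma_0)$. Applying (i) to the real and imaginary parts of $\sigma_0^2\,\mathrm{sym}(\Delta_0^{-\top}M\Delta_0^{-1})$ gives, for any complex $M$,
$$\Pr\{|\Xi(M)|>C(\|M\|_F\sqrt x+\|M\|x^2)\}\le4\exp(-x).\tag{A.2}$$

The next lemma makes (A.2) uniform over a holomorphic family. Its coefficient estimate is classical in the study of holomorphic functions on $\ell_1$; see Lempert (1999).

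**Lemma 2.** *Assume (C1)–(C2). Let $p\le2N^2$, and let $Q$ be a nonrandom holomorphic map from $\{z\in\mathbb C^p:\|z\|_1<\rho\}$ to $\mathbb C^{N\times N}$, with $\|Q\|_F\le b_1$ and $\|Q\|\le b_2$. For $\|z\|_1\le\rho/6$,*
$$\|Q(z)-Q(0)\|_F\le Cb_1\|z\|_1/\rho .$$
*With probability at least $1-CN^{-3}$, simultaneously for all such $z$,*
$$|\Xi\{Q(z)-Q(0)\}|\le C(b_1L^{1/2}+b_2L^2)\|z\|_1/\rho .$$

*Proof.* The ball is a union of polydiscs centered at zero, so the Taylor series $\sum_{\mathbf m}Q_{\mathbf m}z^{\mathbf m}$ converges to $Q$ on it. For a multi-index of degree $m\ge1$, apply Cauchy's inequality with radii increasing to $\rho m_i/m$. Since $m^m\le3^mm!$ and $m_i^{m_i}\ge m_i!$,
$$\|Q_{\mathbf m}\|_F\le b_1\rho^{-m}\frac{m^m}{\prod_im_i^{m_i}}\le b_1\Big(\frac3\rho\Big)^m\frac{m!}{\mathbf m!}.$$
The same bound holds for $\|Q_{\mathbf m}\|$ with $b_2$ in place of $b_1$.

There are at most $N^{3m}$ multi-indices of degree $m$. Use (A.2) with $x=6mL$ for each of them. Outside an event of probability at most $\sum_{m\ge1}4N^{-3m}$, all coefficients satisfy
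$$|\Xi(Q_{\mathbf m})|\le Cm^2(b_1L^{1/2}+b_2L^2)(3/\rho)^m\,m!/\mathbf m! .$$
The multinomial theorem gives $\sum_{|\mathbf m|=m}(m!/\mathbf m!)|z^{\mathbf m}|=\|z\|_1^m$. As $3\|z\|_1/\rho\le1/2$, summing over $m\ge1$ proves both claims. ∎

**Lemma 3.** *Under (C1)–(C3), with probability at least $1-CN^{-3}$,*
$$\|\bar\theta-\theta_0\|_1\le Cs\delta,\qquad|\Omega_{\bar\theta}-\Omega_0|_2^2\le Cs\delta^2 .$$

*Proof.* For $\theta\in\Theta$, put $h=\theta-\theta_0$, and let $x_i$ be the eigenvalues of $\Sigma_0^{1/2}\Omega_\theta\Sigma_0^{1/2}$. Then
$$\frac{\ell(\theta_0)-\ell(\theta)}N=\mathcal D(\theta)+\frac{\Xi(\Omega_\theta-\Omega_0)}{2N},\qquad\mathcal D(\theta)=\frac1{2N}\sum_i(x_i-1-\log x_i).$$
By (C2), the eigenvalues of every $\Sigma_\theta$ lie in $[c,C]$. Hence $\mathcal D(\theta)\ge c|\Omega_\theta-\Omega_0|_2^2$.

Let $S=\Delta(\lambda)/\sigma$. Then $(S+S_0)/2=\Delta(\lambda_\circ)/\sigma_\circ$, where
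$$\lambda_\circ=\frac{\sigma_0\lambda+\sigma\lambda_0}{\sigma+\sigma_0},\qquad\sigma_\circ=\frac{2\sigma\sigma_0}{\sigma+\sigma_0}.$$
The corresponding point $\theta_\circ$ lies in $\Theta$. Moreover,
$$S-S_0=(\sigma^{-1}-\sigma_0^{-1})\Delta(\lambda_\circ)-2W(h)/(\sigma+\sigma_0).$$
It follows that $\Omega_\theta-\Omega_0=\mathrm{sym}\{(S+S_0)^\top(S-S_0)\}=-2P_{\theta_\circ}[u]$, with
$$u=\Big(\frac{2\sigma_\circ}{\sigma+\sigma_0}(\lambda-\lambda_0)^\top,\ 2\sigma_\circ^3(\sigma_0^{-1}-\sigma^{-1})\Big)^\top .$$
Since $\|u\|\asymp\|h\|$, Condition (C3) at $\theta_\circ$ yields
$$\mathcal D(\theta)\ge c|\Omega_\theta-\Omega_0|_2^2\ge c'\|h\|^2 .\tag{A.3}$$

Next, $\Omega_\theta$ is a linear combination of the matrices $I$, $W_k$, $W_k^\top$ and $W_k^\top W_l$. Its coefficient vector differs from that of $\Omega_0$ by at most $C\|h\|_1$ in $\ell_1$-norm. Apply (A.2) with $x=7L$ to these at most $N^4$ matrices. With probability at least $1-4N^{-3}$,
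$$|\Xi(\Omega_\theta-\Omega_0)|\le\gamma_1N\delta\|h\|_1\quad\text{for all }\theta\in\Theta.$$

The rest is the usual Lasso argument (Bickel et al., 2009). Take $\theta=\bar\theta$ and $\mathcal A=\{k:|\lambda_{0k}|>\delta\}\cup\{d+1\}$. Then $|\mathcal A|\le s$ and $\sum_{k\notin\mathcal A}|\lambda_{0k}|\le s\delta$, so
$$\|\lambda_0\|_1-\|\bar\lambda\|_1\le2\sqrt s\|h\|+2s\delta-\|h\|_1.$$
The definition of $\bar\theta$ and (A.3) now give
$$\mathcal D(\bar\theta)+\tfrac12\gamma_1\delta\|h\|_1\le2\gamma_1\delta(\sqrt s\|h\|+s\delta)\le\tfrac12\mathcal D(\bar\theta)+Cs\delta^2 .$$
Both claims follow. ∎

We now extend the formulas for $P_\theta$, $\Sigma_\theta$ and $\mathcal K(\theta,\theta')$ to complex arguments, without conjugating transposes. Norms of complex vectors are the Hermitian ones. Define
$$a(\theta,\theta')=\mathcal K(\theta,\theta')^{-\top}\phi,\qquad Q(\theta,\theta')=P_\theta[a(\theta,\theta')].$$

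**Lemma 4.** *Assume (C2)–(C3). There is $c_1>0$ such that, with $\rho=c_1/\kappa$, the map $Q$ is holomorphic on the complex ball $\|\theta-\theta_0\|_1+\|\theta'-\theta_0\|_1<\rho$. On this ball,*
$$\|\mathcal K_0^{-1/2}\mathcal K(\theta,\theta')\mathcal K_0^{-1/2}-I\|\le\tfrac12,\qquad|P_\theta[u]|_2\le C\|u\|_{\mathcal K},\qquad\|a\|_{\mathcal K}\le2\|\phi\|_*,$$
$$|Q|_2\le C\|\phi\|_*,\qquad\|Q\|\le C\sqrt N\min(1,\kappa\omega)\|\phi\|_* .$$

*Proof.* For small $c_1$, the quantities $\Delta^{\pm1}$, $\sigma^{\pm2}$ and $\Sigma_\theta$ are holomorphic on the ball. They lie within $C\rho$ of their values at $\theta_0$ in spectral norm. Consequently,
$$|P_\theta[u]-P_0[u]|_2+|\dot\Sigma_\theta[u]-\dot\Sigma_0[u]|_2\le C\rho\|u\|_\Gamma\le Cc_1\|u\|_{\mathcal K}.$$
The same holds at every point of the segment from $\theta$ to $\theta'$. By (2.1), $|P_0[u]|_2+|\dot\Sigma_0[u]|_2\le C\|u\|_{\mathcal K}$. The Cauchy–Schwarz inequality therefore gives
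$$|u^\top\{\mathcal K(\theta,\theta')-\mathcal K_0\}w|\le Cc_1\|u\|_{\mathcal K}\|w\|_{\mathcal K}.$$
Choose $c_1$ so that $Cc_1\le1/2$. A Neumann series then gives holomorphy and the first four bounds.

Finally, $\|Q\|\le\sqrt N|Q|_2$. Since $\omega\ge N^{-1/2}$, we also have
$$\|Q\|\le C\{\|W(a)\|+|a_{d+1}|\}\le C\omega\sqrt N\|a\|_\Gamma\le C\kappa\omega\sqrt N\|\phi\|_*.\qquad∎$$

The following consequence is used in both Appendices B and C. By (2.1),
$$\phi^\top\{F(\theta,\theta')-\theta_0\}=\phi^\top\mathcal K_0^{-1}g_0+N^{-1}\Xi\{Q(\theta,\theta')-Q(\theta_0,\theta_0)\}+b(\theta,\theta'),\tag{A.4}$$
where
$$b(\theta,\theta')=\phi^\top(\theta-\theta_0)+\tau\{Q(\theta,\theta')(\Sigma_0-\Sigma_\theta)\}.$$
Put $z=(\theta-\theta_0,\theta'-\theta_0)$. By Lemmas 2 and 4, with probability at least $1-CN^{-3}$,
$$N^{-1/2}|\Xi\{Q(\theta,\theta')-Q(\theta_0,\theta_0)\}|\le C\eta\|\phi\|_*\|z\|_1\quad\text{whenever }\|z\|_1\le\rho/6 .\tag{A.5}$$
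The constant in (A.5) does not depend on the tuning constants.

### Appendix B: Proof of Theorem 1

Work on the events of Lemma 3 and (A.5). Put $h=\bar\theta-\theta_0$, $r=\|h\|_1\le Cs\delta$ and $\zeta=\|h\|_\Gamma\le Cr$. Note that $\tilde\theta=F(\bar\theta,\bar\theta)$. In this proof, $a$ and $Q$ are evaluated at $(\bar\theta,\bar\theta)$.

**Step I: reduction to a Taylor remainder.** By (A.1), we have $2r\le\rho/6$, and the middle term of (A.4) is $o(N^{-1/2}\|\phi\|_*)$. Let
$$\mathcal R=\Sigma_0-\Sigma_{\bar\theta}+\dot\Sigma_{\bar\theta}[h]=\int_0^1x\,\frac{d^2}{dx^2}\Sigma_{\theta_0+xh}\,dx .$$
Since $a^\top\mathcal K(\bar\theta)=\phi^\top$,
$$b(\bar\theta,\bar\theta)=N^{-1/2}a^\top\Gamma h+\tau(Q\mathcal R).$$
Here $|a^\top\Gamma h|\le C\kappa r\|\phi\|_*=o(\|\phi\|_*)$. So (2.4) follows once $\sqrt N\,\tau(Q\mathcal R)=o(\|\phi\|_*)$.

The second derivative is a sum of boundedly many matrix products. Each product has two factors from $W(h)$, $W(h)^\top$ and $h_{d+1}I$, and its other factors have bounded spectral norm. Hence, for any $M$,
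$$|\tau(M\mathcal R)|\le C\min\{|M|_2\,r\zeta,\ \|M\|\zeta^2\}.\tag{B.1}$$
In particular, $\sqrt N|\tau(Q\mathcal R)|\le C\|\phi\|_*s^2L/\sqrt N$. This proves (2.4) under (C4)(a).

**Step II: regular designs.** Fix a vector $x$, and let $w=D^\top x$ and $\phi=\mathcal I_0w$. Then $\|w\|_1\le C$ and $\|\phi\|_*^2\le w^\top\mathcal I_0w\le C$. We show that $\sqrt N\,\tau(Q\mathcal R)\to0$ under (C4)(b).

Expanding $\Omega_\theta$ as in Step I gives $|\Omega_{\bar\theta}-\Omega_0+2P_0[h]|_2\le Cr\zeta$. By (2.3) and Lemma 3,
$$\zeta\le C\|h\|_{\mathcal I_0}\le C|P_0[h]|_2\le C\sqrt s\,\delta+Cr\zeta .$$
Since $r\to0$, we obtain $\zeta\le C\sqrt s\,\delta$.

The resolvent identity gives $|\Delta(\bar\lambda)^{-1}-\Delta_0^{-1}|_2\le C\zeta$. Therefore
$$|U_{\bar\theta}[w]-U_0[w]|_2\le C\zeta,\qquad|\tau\{(U_{\bar\theta}[u]-U_0[u])M\}|\le C\zeta\|u\|_\Gamma\|M\|.$$
Taking $M=U_0[w]$ and using (2.1), we get $|u^\top\{\mathcal I(\bar\theta)-\mathcal I_0\}w|\le C\zeta\|u\|_\Gamma$. Now
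$$a-w=\mathcal K(\bar\theta)^{-1}\{\mathcal I_0-\mathcal I(\bar\theta)-N^{-1/2}\Gamma\}w,$$
so Lemma 4 and $\kappa=O(1)$ give $\|a-w\|_{\mathcal K}\le C(\zeta+N^{-1/2})$.

Write $Q=P_{\bar\theta}[w]+P_{\bar\theta}[a-w]$. Apply the second bound of (B.1) to the first term and the first bound to the second term. This yields
$$\sqrt N|\tau(Q\mathcal R)|\le C\sqrt N\{\zeta^2+(\zeta+N^{-1/2})r\zeta\}\le CsL/\sqrt N\to0 .$$

**Step III: the limit.** Under either part of (C4), we have shown that
$$\sqrt Nw^\top\mathcal I_0(\tilde\theta-\theta_0)=\sqrt N(\mathcal K_0^{-1}\mathcal I_0w)^\top g_0+o_p(1).$$
Furthermore,
$$\|\mathcal K_0^{-1}\mathcal I_0w-w\|_{\mathcal K}=N^{-1/2}\|\Gamma w\|_*\le N^{-1/2}\kappa\|w\|_\Gamma\le CN^{-1/4}.$$
By (2.2), the leading term thus equals $\sqrt Nw^\top g_0+o_p(1)$. The variance of $\sqrt Nw^\top g_0$ tends to $x^\top Gx$. If this limit is zero, the term tends to zero in probability. Otherwise $\|U_0[w]\|_F\asymp\sqrt N$ while $\|U_0[w]\|\le C$, and Lemma 1(ii) applies. The Cramér–Wold device finishes the proof. ∎

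### Appendix C: Proof of Theorem 2

**Step I: the expansion.** Work on the events of Lemma 3 and (A.5). For small $c_0$, Lemma 4 gives $\frac12\mathcal K_0\le\mathcal K(\bar\theta)\le\frac32\mathcal K_0$. Hence $\kappa(\bar\theta)/\kappa\in[1/2,2]$ and $\nu\asymp\gamma_3N^{-1/2}\eta\|\phi\|_*$.

Take $\gamma_2\ge24/c_1$, and then take $c_0$ small enough that $\theta_0\in\mathcal B$. Every point of $\mathcal B$ is then within $\rho/6$ of $\theta_0$ in $\ell_1$-norm. In particular, $\mathcal K(\theta,\theta')$ is invertible on $\mathcal B^2$.

Clearly $b(\theta_0,\theta')=0$. The secant identity (3.1) gives
$$b(\theta,\theta_0)=N^{-1/2}a(\theta,\theta_0)^\top\Gamma(\theta-\theta_0),$$
which is at most $CN^{-1/2}\kappa\|\phi\|_*\|\theta-\theta_0\|_1$ in absolute value. Let $Z=\psi+\phi^\top\mathcal K_0^{-1}g_0$. For large $\gamma_3$, (A.4) and (A.5) imply that all $\theta\in\mathcal B$ satisfy
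$$\max\{|\phi^\top F(\theta_0,\theta)-Z|,\ |\phi^\top F(\theta,\theta_0)-Z|\}\le\nu\|\theta-\theta_0\|_1 .$$

Choosing $\theta=\theta_0$ in (3.2) gives
$$\hat\psi-Z\le\nu\max_{\theta'}\{\|\theta'-\theta_0\|_1+\|\theta_0-\bar\theta\|_1-\|\theta'-\bar\theta\|_1\}\le2\nu\|\bar\theta-\theta_0\|_1 .$$
Choosing $\theta'=\theta_0$ gives
$$\hat\psi-Z\ge\nu\min_\theta\{\|\theta-\bar\theta\|_1-\|\theta-\theta_0\|_1-\|\theta_0-\bar\theta\|_1\}\ge-2\nu\|\bar\theta-\theta_0\|_1 .$$
Lemma 3 now proves (i).

**Step II: normality.** Put $a_0=\mathcal K_0^{-1}\phi$. In case (ii), (2.2) and (2.3) give $v\asymp\|\phi\|_*$ and $\|a_0-\mathcal I_0^{-1}\phi\|_{\mathcal K}=o(\|\phi\|_*)$. Hence $v^2$ is asymptotically equivalent to the sandwich variance.

In case (iii), let $\phi$ be the $j$th coordinate vector. Then
$$c\le1/(\mathcal K_0)_{jj}\le\|\phi\|_*^2=\phi^\top a_0\le C\|a_0\|_{\mathcal I_0}\le C\|\phi\|_*,$$
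so again $v\asymp\|\phi\|_*$.

As in Lemma 4, $\|U_0[a_0]\|\le C\kappa\omega\sqrt N\|\phi\|_*$. Also $\|U_0[a_0]\|\le C\|a_0\|_1\le C\sqrt d\,\|\phi\|_*$. Since $\|U_0[a_0]\|_F\asymp\sqrt N\,v$, Lemma 1(ii) applies in both cases. Together with (i) and (A.1), it gives $\sqrt N(\hat\psi-\psi)/v\to_dN(0,1)$.

**Step III: variance estimation.** We have $U_\theta[\mathcal K(\theta)^{-1}\phi]=\sigma^2\Delta^{-\top}Q(\theta,\theta)\Delta^{-1}$. Lemmas 2–4 therefore give
$$|U_{\bar\theta}[\mathcal K(\bar\theta)^{-1}\phi]-U_0[a_0]|_2\le C\kappa s\delta\|\phi\|_*=o(v).$$

The residual vector differs from $\sigma_0e$ by $f=-W(\bar\lambda-\lambda_0)Y$. Each entry of $W_kY$ is a linear form in $e$ whose coefficients have bounded Euclidean norm. Bernstein's inequality and a union bound give $\max_k\|W_kY\|_\infty=O_p(L)$. Thus
$$N^{-1}\sum_if_i^4\le N^{-1}\|f\|_\infty^2\|f\|^2=O_p\{(s\delta)^4L^2\}=o_p(1)$$
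by (A.1). Minkowski's inequality and the law of large numbers yield $\hat\mu_4\to_p\mu_4$. Hence $\hat v/v\to_p1$. ∎

### Appendix D: Proofs of Theorem 3 and Corollary 1

**Step I: the design.** Pair the actors into $n/2$ households, giving $m=N/2$ household-periods. Let $W_1$ link each actor to its partner.

Split the indices $2,\dots,d$ into $q$ classes of size $p=\lceil N^{1-\alpha/2}\rceil$, the last possibly smaller. Then $cN^{3\alpha/2}\le q\le nN^{-\alpha/2}+1\le n/2-1$. The complete graph on the even number $n/2$ of households decomposes into $n/2-1$ perfect matchings. Assign a different matching to each class, and use it in every period. This gives involutions $\pi_j$ of $\{1,\dots,m\}$. Their permutation matrices $\Pi_j$ are symmetric and have zero diagonals and disjoint supports.

Draw independent uniform signs $\xi_{ki}$. For $k$ in class $j$, let $W_k$ link both members of household $i$ to the first member of household $\pi_j(i)$ if $\xi_{ki}=1$, and to the second member otherwise. Every row contains a single 1, and column sums are at most two.

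Use the orthonormal coordinates $x_i=(Y_{i1}+Y_{i2})/\sqrt2$ and $y_i=(Y_{i1}-Y_{i2})/\sqrt2$, where $Y_{i1},Y_{i2}$ are the two responses in household-period $i$. In these coordinates,
$$W_1=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad W_k=\begin{pmatrix}\Pi_j&\mathrm{diag}(\xi_k)\Pi_j\\0&0\end{pmatrix}.$$
Thus $\|W(\lambda)\|\le1/\sqrt2$ on $\Theta$, which gives (C2).

Fix $\theta\in\Theta$ and $u$. Put $t=u_{d+1}/(2\sigma^2)$, $V=W(u)+t\Delta$ and $M=V\Delta^{-1}$, so that $U_\theta[u]=\mathrm{sym}(M)$. Both $V$ and $\Delta$ are block upper triangular with symmetric diagonal blocks, and the diagonal blocks of $\Delta$ are positive definite. Therefore $\tau(M^2)\ge0$, and
$$u^\top\mathcal I(\theta)u=|M|_2^2+\tau(M^2)\ge c|V|_2^2=c\{t^2+|W(u)-tW(\lambda)|_2^2\}\ge c'\|u\|_\Gamma^2 .\tag{D.1}$$
So $\kappa(\theta)$ is bounded on $\Theta$.

Let $X_j$ be the matrix whose columns are the sign vectors of class $j$. Let $u^{(j)}$ be the corresponding part of $u$, and $\bar u_j$ the sum of its entries. Then
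$$\|W(u)\|_F^2=2mu_1^2+m\sum_j\bar u_j^2+\sum_j\|X_ju^{(j)}\|^2 .\tag{D.2}$$
An $m'\times p'$ matrix $X$ of independent signs satisfies $\sup_{\|w\|=1}\big|\|Xw\|-\sqrt{m'}\big|\le C(\sqrt{p'}+t)$ with probability at least $1-2\exp(-t^2)$ (Vershynin, 2018, Theorem 4.6.1). Put $k_0=\lceil N^{1-\alpha/4}\rceil$. Union bounds with $t^2=3L$ and $t^2=3k_0L$ show that the following hold for all $j$, with probability tending to one:

- the smallest singular value of $X_j$ is at least $\sqrt m/2$;
- every submatrix formed by $k_0$ rows of $X_j$ has squared spectral norm at most $C(p+k_0L)$.

Call such signs good. For good signs, (D.2) gives $\|W(u)\|_F^2\ge cN\|u\|^2$ for $u\in\mathbb R^d$. With (D.1), this proves (C3).

It remains to bound $\omega$. By (D.2), the diagonal blocks of $W(u)$ have norm at most $C\sqrt{q/N}\|W(u)\|_F$. For the off-diagonal block $M_{12}=\sum_j\mathrm{diag}(X_ju^{(j)})\Pi_j$, take unit vectors $f,f'$ and split $f$ into its $k_0$ largest entries in absolute value and the rest.

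The first part contributes at most $C\sqrt{p+k_0L}\,\|u\|$ to $|f^\top M_{12}f'|$, because this bounds the Frobenius norm of the corresponding rows. The remaining entries of $f$ are at most $k_0^{-1/2}$ in absolute value. They contribute at most
$$k_0^{-1/2}\sum_j\|X_ju^{(j)}\|\le\sqrt{q/k_0}\,\|W(u)\|_F.$$
Hence $\omega^2\le C\{(q+p+k_0L)/N+q/k_0\}\le CLN^{-\alpha/4}$, and the design is regular.

**Step II: the hypotheses.** The null is $\lambda=0$, $\sigma=1$. Under it, $x$ and $y$ are independent standard normal vectors.

Let $J=\lfloor(s_*-1)/2\rfloor\ge s_*/4$ and $J'=\lceil J/(q-1)\rceil$. Within the first $q-1$ classes, form $J$ disjoint groups, with $J_j\le J'$ groups in class $j$. Each group consists of $H=\lfloor p/(2J')\rfloor$ disjoint pairs of indices. Since $J\le\sqrt N$ and $pq\ge d-1$,
$$J/H\le C\{J/p+J^2/(pq)\}\le CN^{-\alpha/2}.\tag{D.3}$$

Put $\mu^2=\alpha L/(8N)$ and $\varepsilon=J\mu^2\le\delta$. To draw an alternative, select one pair $(k,k')$ from each group, uniformly and independently. Set
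$$\frac{1+\lambda_1}{1-\lambda_1}=\sqrt{1-\varepsilon},\qquad\sigma=1+\lambda_1,\qquad\lambda_k=-\lambda_{k'}=\frac{(1-\lambda_1)\mu}{\sqrt2},$$
and set all other coefficients to zero. Then $-\varepsilon\le\lambda_1\le-\varepsilon/4$ and $\|\lambda\|_1\le\varepsilon+s_*\mu\le1/2$. So every alternative lies in $\Theta(s_*)$.

Under an alternative, $y$ is still standard normal. Given $y$ and the signs, the $x_i$ are independent $N(a_i,1-\varepsilon)$, where
$$a_i=\mu\sum_{(k,k')\text{ selected}}\frac{\xi_{ki}-\xi_{k'i}}{\sqrt2}\,y_{\pi_{j(k)}(i)}$$
and $j(k)$ is the class of $k$.

**Step III: the hypotheses are indistinguishable.** For now, treat the signs as part of the data. Given $y$, the variance of $a_i$ over the signs is $\varepsilon_i=\mu^2\sum_jJ_jy_{\pi_j(i)}^2$, whichever pairs are selected. For fixed $i$ the indices $\pi_j(i)$ are distinct, so
$$E\sum_i(\varepsilon_i-\varepsilon)^2=N\mu^4\sum_jJ_j^2\le N\mu^4JJ'\le L\varepsilon+\frac L{q-1}\to0 .$$
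Thus there is a set of $y$, of probability tending to one, on which $\max_iy_i^2\le4L$, $\|y\|^2\le N$ and $\sum_i(\varepsilon_i-\varepsilon)^2=o(1)$ uniformly. Fix such a $y$.

Let $\chi^2$ be the conditional chi-square divergence of the mixture of alternatives from the null. Let $a_i$ and $a_i'$ come from two independent selections. The signs are independent across $i$, so a Gaussian integral gives
$$1+\chi^2=E_{\rm sel}\prod_iE_\xi\,\mathcal M(a_i,a_i'),\qquad\mathcal M(a,a')=\frac1{\sqrt{1-\varepsilon^2}}\exp\Big\{\frac{2aa'-\varepsilon(a^2+a'^2)}{2(1-\varepsilon^2)}\Big\}.$$
With $t=\varepsilon+a^2+a'^2$, Taylor expansion yields
$$\mathcal M(a,a')=1+aa'+\tfrac12(a^2-\varepsilon)(a'^2-\varepsilon)+O\{t^3\exp(Ct)\}.$$
Both $a_i$ and $a_i'$ are weighted sums of independent signs, with variance at most $4\varepsilon L\to0$. They are sub-Gaussian with that variance proxy, so the remainder has expectation $O\{(\varepsilon L)^3\}$.

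Let $\bar a_i$ be the part of $a_i$ that comes from pairs common to both selections, and put $w_i=E_\xi\bar a_i^2\le1$. The three variables $\bar a_i$, $a_i-\bar a_i$ and $a_i'-\bar a_i$ are independent and centered. Hence $E_\xi a_ia_i'=w_i$ and $\mathrm{cov}_\xi(a_i^2,a_i'^2)=\mathrm{var}_\xi(\bar a_i^2)\le2w_i^2$. It follows that
$$E_\xi\,\mathcal M(a_i,a_i')\le1+2w_i+\tfrac12(\varepsilon_i-\varepsilon)^2+C(\varepsilon L)^3 .$$

The number $Z$ of common pairs is binomial with parameters $J$ and $1/H$. We have $2\sum_iw_i=2\mu^2\|y\|^2Z\le\alpha LZ/4$, and $N(\varepsilon L)^3\to0$. By (D.3),
$$1+\chi^2\le\{1+o(1)\}E\,N^{\alpha Z/4}\le\{1+o(1)\}\exp(JN^{\alpha/4}/H)\to1 .$$

The law of $y$ is the same under both hypotheses, so the total variation distance between the two joint laws of $(\xi,x,y)$ tends to zero. This distance is the average over $\xi$ of the distance given $\xi$. By Markov's inequality, we can fix good signs for which the distance between the null and mixture laws of $Y$ tends to zero. These signs define the design.

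**Step IV: conclusions.** All alternatives share one value $\lambda_1=-2t_N$, where $t_N\ge\varepsilon/8\ge cs_*L/N$. For any estimator, the event $\mathcal E=\{\hat\lambda_1\le-t_N\}$ has the same probability, up to $o(1)$, under the null and under the mixture. The estimation error is at least $t_N$ on $\mathcal E$ under the null, and at least $t_N$ off $\mathcal E$ under every alternative. This proves (i).

Suppose that $s_*L/\sqrt N\not\to0$. Along a subsequence, $\sqrt Nt_N\ge c$. A uniformly normal estimator would give $\mathcal E$ probability at most $\Phi(-c/C)+o(1)$ under the null and at least $\Phi(c/C)-o(1)$ under the mixture. This is a contradiction.

Conversely, suppose that $s_*L=o(\sqrt N)$. Then Step II of Appendix C applies along every sequence in $\Theta(s_*)$, with $v\le C$. Hence the secant estimator of $\lambda_1$ is uniformly normal. This proves (ii). ∎

**Proof of Corollary 1.** On $\Theta_\beta$, at most $N^{1/4}$ coefficients exceed $N^{-1/4}$ in absolute value. The absolute values of the others sum to at most $R(L/4)^{-\beta}$. Hence
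$$sL/\sqrt N=s\delta\sqrt L\le(1+N^{1/4})L/\sqrt N+4^\beta RL^{1/2-\beta},$$
which tends to zero when $\beta>1/2$.

For $\beta\le1/2$, use the construction above with $s_*=\lfloor c\sqrt N/L\rfloor$. Its alternatives satisfy
$$\sum_k|\lambda_k|\log^\beta(3+1/|\lambda_k|)\le Cs_*\mu\sqrt L+o(1)\le Cc+o(1).$$
For small $c$, they lie in $\Theta_\beta$, as does the null. Step IV then applies. ∎
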